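# Block Coordinate Algorithms with Determinantal Sampling for Constrained and Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutný, Dereziński and Krause (2020) showed that the Randomized Newton Method with determinantal blocks converges at a rate in which the largest eigenvalues of the smoothness matrix do not appear. Their theorem and its later refinements require a smooth, unconstrained objective. We prove the same rate, with the same constant, after an arbitrary separable convex term is added. This covers box constraints, the Lasso and dual support vector machines. The proof rests on a constrained version of their expectation formula, obtained from a random walk that becomes an exact determinantal sampler when there are no constraints. Our sampling uses the gradient, and we show that every sampling fixed in advance can be exponentially slower. We also give a sampler whose cost is linear in the dimension, and an accelerated method whose iteration bound was previously known for linear systems. For every spectrum, our per-step rate on quadratic models is optimal up to a constant factor in the block size.

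## 1 INTRODUCTION

We consider composite problems
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^d\psi_i(x_i),$$
where $f$ is smooth and convex and each $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The Randomized Newton Method (RNM) of Qu et al. (2016) solves them by minimizing a model of $F$ over random blocks of coordinates. The model uses a fixed upper bound $M$ on the Hessian of $f$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

For $\psi=0$, Mutný et al. (2020) draw a block $S$ with probability proportional to $\det(M_{SS}/\alpha)$. They prove that
$$\mathbb E[(M_S)^+]=(\alpha I+M)^{-1},\tag{1}$$
and deduce that each step shrinks the expected error by the factor $1-\sigma$, where
$$\sigma=\kappa\,\frac{\lambda_d}{\lambda_d+\alpha}\tag{2}$$
and $\kappa$ is the strong convexity of $f$ relative to $M$. Blocks of size $O(k)$ thus remove the top $k$ eigenvalues from the rate.

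Rodomanov and Kropotov (2020) obtained a related result for blocks of fixed size. Dereziński and Yang (2024) developed this approach into a fast solver for linear systems. Its accelerated successor (Dereziński et al., 2025) needs $\tilde O(\frac dk\sqrt{\Gamma_k})$ iterations with blocks of size $\tilde O(k)$, where
$$\Gamma_k=\frac1{d-k}\sum_{j>k}\frac{\lambda_j}{\lambda_d}.$$
Dereziński and Sidford (2025) lowered the running time further by recursive preconditioning. None of these results allows a term $\psi$. The two block solvers also begin with a random rotation, which would destroy separability.

Much less is known when $\psi\ne0$. The composite rate of Qu et al. (2016), and the accelerated rates of Fercoq and Richtárik (2015) and Lin et al. (2015), depend on the large eigenvalues. For a quadratic with constant diagonal they scale at best with $\Gamma_0$ and $\sqrt{\Gamma_0}$, respectively. Working set rules that use the gradient (List and Simon, 2007; Tseng and Yun, 2009) handle a few equality constraints, but their rates also depend on the largest curvature. Mai and Johansson (2019) remove large eigenvalues for the elastic net with a stochastic gradient method that updates all coordinates at once. We know of no composite counterpart of (1) or (2), and we provide both.

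### 1.1 Contributions

- We extend (1) to Newton steps that must stay in a box (Theorem 1). Without the box, we recover (1) and the determinantal distribution.
- We prove the rate (2) for every separable convex $\psi$ (Theorem 2). The block size exceeds the determinantal one by at most $\lceil\sigma d\rceil$ in the stochastic order. The theorem of Mutný et al. is the case $\psi=0$.
- We give an accelerated method with blocks of at most $5k+1$ coordinates that needs $O(\frac dk\sqrt{\Gamma_k/\kappa}\log\frac1\epsilon)$ iterations (Theorem 3 and Corollary 2). This replaces $\Gamma_0$ by $\Gamma_k$ in the composite bounds, and the ratio of the two is unbounded.
- We show that samplings fixed in advance cannot achieve these rates (Proposition 1), and that no selection rule has a substantially better one-step guarantee (Proposition 2).

### 1.2 Notation

For $S\subseteq[d]=\{1,\dots,d\}$, $M_{SS}$ is a principal submatrix and $(M_S)^+$ is its inverse padded with zeros to size $d\times d$. The matrix $C_{:S}$ consists of the columns of $C$ indexed by $S$. We write $\|x\|_M^2=x^\top Mx$, and $x^*$, $F^*$ for a minimizer and the minimum of $F$.

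We use $X\le_{\rm st}Y$ to mean that $\mathbb P(X\ge n)\le\mathbb P(Y\ge n)$ for all $n$. The distribution in (1) is denoted $\mathrm{DPP}(M/\alpha)$. Its size is distributed as $N_\alpha$, a sum of independent Bernoulli variables with means $\lambda_j/(\lambda_j+\alpha)$ (Hough et al., 2006). We set $d_\alpha=\mathbb E N_\alpha$.

## 2 ALGORITHM

**Assumption 1 (Smoothness).** The function $f$ is convex and differentiable, and there is $M\succ0$ such that for all $x,w$,
$$f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\tfrac12\|w\|_M^2 .$$

### 2.1 Proximal Randomized Newton Method

Let $Q(x,w)=f(x)+\langle\nabla f(x),w\rangle+\frac12\|w\|_M^2+\psi(x+w)$. Starting from $x_0\in\operatorname{dom}\psi$, the method of Qu et al. (2016) draws a block $S_t$ and sets
$$x_{t+1}=x_t+\operatorname*{argmin}_{\operatorname{supp}w\subseteq S_t}Q(x_t,w).\tag{3}$$
For $\psi=0$ the step is $-(M_{S_t})^+\nabla f(x_t)$. We keep this update and change how $S_t$ is drawn.

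### 2.2 Sampling

Qu et al. attributed the weakness of their composite rate to their analysis. The following result shows that no analysis can recover the smooth rate if the sampling is fixed in advance.

**Proposition 1 (Fixed samplings).** *Let $k\ge2$ divide $d$, let $T\ge1$, let $\psi$ be the indicator of $\mathbb R^d_+$, and let $x_0=0$. There is a matrix $M$ with $\lambda_k=\dots=\lambda_d=1$ with the following property. For every joint distribution of blocks $S_0,\dots,S_{T-1}$, there is a quadratic $f$ with Hessian $M$ for which (3) satisfies*
$$\mathbb EF(x_T)-F^*\ge\frac34\Big(1-\sum_{t<T}\mathbb E\big[(|S_t|/d)^k\big]\Big)\big(F(x_0)-F^*\big).$$

For this matrix, the choice $\alpha=d/k$ gives $d_\alpha\le2k$ and $\sigma=k/(d+k)$. Without the constraint, $\mathrm{DPP}(M/\alpha)$ therefore halves the error in $O(d/k)$ steps. With the constraint it can need $\frac13(\frac d{12k})^k$ steps, because $\mathbb EN_\alpha^k\le(k/e)^k\,\mathbb Ee^{N_\alpha}\le(12k)^k$.

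## 3 DETERMINANTAL SAMPLING

Formula (1) writes the dense, regularized step $u=(\alpha I+M)^{-1}g$ as an average of sparse Newton steps. These steps may be infeasible even when $u$ is feasible. To avoid this, we remove the regularization one coordinate at a time and stop each move when it reaches a constraint.

Fix a box $\mathcal X=X_1\times\dots\times X_d$ of closed, possibly unbounded intervals, a point $u\in\mathcal X$, and a matrix $C$ with $d$ columns. A state consists of a vector $v$, a set $A\subseteq[d]$, and a diagonal matrix $D\succeq0$ that vanishes outside $A$. To each state we associate
$$\mathcal L_A=\{w:\operatorname{supp}w\subseteq A,\ Cw=0\},\qquad R=Z\big(Z^\top(M+D)Z\big)^{-1}Z^\top,$$
where the columns of $Z$ form a basis of $\mathcal L_A$, and $R=0$ if $\mathcal L_A=\{0\}$. To *remove* $j$ means to delete it from $A$ and set $D_{jj}=0$.

**Definition 1 (Determinantal walk).** Start from $v=u$, $A=[d]$ and $D=\alpha I$, and repeat the following round.

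1. Remove every $j\in A$ for which $v_j$ is an endpoint of $X_j$. If $D=0$, return $(v,A)$.
2. Take the first $i$ with $D_{ii}>0$, and put $\rho=Re_i$ and $s=R_{ii}$. If $s=0$, set $D_{ii}=0$ and begin the next round.
3. Put $\bar\xi=D_{ii}s/(1-D_{ii}s)$. Let $[\xi_-,\xi_+]$ be the set of $\xi\in[-1,\bar\xi]$ with $v+\xi v_i\rho/s\in\mathcal X$. Draw $\xi\in\{\xi_-,\xi_+\}$ with mean zero, and add $\xi v_i\rho/s$ to $v$. If $\xi=-1$, remove $i$. Otherwise subtract $\xi/(s(1+\xi))$ from $D_{ii}$.

Mean-zero moves to the boundary of a box are familiar from the cube method (Deville and Tillé, 2004) and the Gram–Schmidt walk (Bansal et al., 2018). Without constraints, Definition 1 is the sequential DPP sampler (see Poulson, 2020). The update of $D_{ii}$ after an interrupted move lets us combine the two without loss.

### 3.1 Expectation formula under constraints

**Theorem 1.** *Let $M\succ0$ and $\alpha>0$. The walk is well defined and executes step 2 at most $2d$ times. Its output satisfies $v\in\mathcal X$ and $Cv=Cu$. For $j\in A$, $v_j$ is interior to $X_j$. For $j\notin A$, $v_j$ is zero or an endpoint of $X_j$. Moreover:*

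*(i) $\mathbb Ev=u$ and $\mathbb E\|v\|_M^2\le\|u\|^2_{\alpha I+M}$.*

*(ii) $|A|-\operatorname{rank}C_{:A}\le_{\rm st}N_\alpha$.*

*(iii) Suppose that $C=0$ and that $\mathcal X$ is a cone, and put $g=(\alpha I+M)u$. Then $v=(M_A)^+g$. Hence*
$$\mathbb E\big[(M_A)^+g\big]=(\alpha I+M)^{-1}g,\qquad\text{and}\qquad (M_A)^+g\in\mathcal X\ \text{ always}.$$

*(iv) If $C=0$ and $\mathcal X=\mathbb R^d$, then $A\sim\mathrm{DPP}(M/\alpha)$ for every $u$.*

Parts (iii) and (iv) together give (1). If $\mathcal X$ is an orthant containing $u$, the theorem says that all the sparse steps can be made to respect the signs of $u$, with no increase in block size. All proofs are in the appendices.

### 3.2 Efficient sampling

The walk handles $d\times d$ matrices, so it is not a cheap subroutine. At the price of constant factors, a low-rank approximation computed once is enough. Suppose that
$$M=VV^\top+E,\qquad V\in\mathbb R^{d\times r},\qquad 0\preceq E\preceq\alpha I,\tag{4}$$
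and put $\ell=2r+\operatorname{tr}(E)/\alpha$. If $VV^\top$ is the part of $M$ with eigenvalues above $\alpha$, then comparing eigenvalue by eigenvalue gives $\ell\le4d_\alpha$. Costs below are stated for $r\ge1$.

**Lemma 1 (Fast rounding).** *Given $h\in\mathbb R^d$ and $p\in(0,1]$, in $O(dr^2)$ operations we can draw a vector $v$ such that each $v_i$ lies between $0$ and $h_i$, and*
$$\mathbb Ev=ph,\qquad V^\top v=pV^\top h,\qquad \mathbb E\|v-ph\|_M^2\le2\alpha p^2\|h\|^2,\qquad|\operatorname{supp}v|\le\ell+pd+1 .$$

The lemma combines the fast cube method (Chauvet and Tillé, 2006) with the nearly isotropic moves of Bansal (2019). Related sparsification results appear in positive quadrature (Hayakawa et al., 2022; Neumayer et al., 2026) and in Wang and Li (2026).

The vector $h$ will come from a *pilot problem*
$$\min_h P(h)=\langle g,h\rangle+\frac\omega2\|h\|_B^2+\psi(x+h),\tag{5}$$
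where $\omega>0$ and $B\succ0$. We call $h$ *$\eta$-accurate* if some $e\in\partial P(h)$ has $\|e\|_{B^{-1}}\le\eta\omega\|h\|_B$. When $B$ is diagonal plus rank $r$, problem (5) reduces to $r$ variables (see Becker et al., 2019).

**Lemma 2 (Pilot cost).** *Let $B=VV^\top+3\alpha I$, $\chi=1+\lambda_1/(3\alpha)$ and $\eta\in(0,\frac12]$. An $\eta$-accurate $h$ can be found in $O((dr^2+r^4)\log(r\chi/\eta))$ operations, where a value or a proximal step of one $\psi_i$ counts as one operation.*

## 4 CONVERGENCE ANALYSIS

**Assumption 2 (Strong convexity).** There is $\kappa\in(0,1]$ such that for all $x,w$,
$$f(x+w)\ge f(x)+\langle\nabla f(x),w\rangle+\tfrac\kappa2\|w\|_M^2 .$$

Let $\sigma$ be as in (2), and let $J$ be the set of indices for which $\psi_i$ is not a finite affine function.

**Definition 2 (Determinantal sampling at $x$).** Let $h$ solve (5) with $g=\nabla f(x)$, $\omega=\sigma$ and $B=\alpha I+M$. Let $X_i$ be the segment between $0$ and $h_i$ for $i\in J$, and $X_i=\mathbb R$ otherwise. Let $C$ be the row with entries $1/h_i$ on $J'=\{i\in J:h_i\ne0\}$ and zeros elsewhere. Run the walk from $u=\sigma h$ and return $S=A\cup\operatorname{supp}v$.

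**Theorem 2.** *Under Assumptions 1 and 2, run (3) with $S_t$ drawn by determinantal sampling at $x_t$. Then, conditionally on $x_t$,*
$$\mathbb EF(x_{t+1})-F^*\le\Big(1-\kappa\frac{\lambda_d}{\lambda_d+\alpha}\Big)\big(F(x_t)-F^*\big),\qquad |S_t|\le_{\rm st}N_\alpha+\lceil\sigma|J|\rceil .$$
*If $\psi=0$, then $S_t\sim\mathrm{DPP}(M/\alpha)$.*

Since $\sigma d\le\kappa d_\alpha$, the expected block size is at most $(1+\kappa)d_\alpha+1$. When $\sigma d\le1$, the nonsmooth term costs at most one extra coordinate.

For the rest of this section, fix a decomposition (4) and put
$$B=VV^\top+3\alpha I,\qquad\bar\sigma=\kappa\frac{\lambda_d}{\lambda_d+3\alpha}.$$

**Corollary 1.** *Under Assumptions 1 and 2, let $h$ be $\frac14$-accurate for (5) with $x=x_t$, $g=\nabla f(x_t)$ and $\omega=\bar\sigma$. Let $S_t$ be the support of the vector from Lemma 1 with $p=\bar\sigma$. Then $|S_t|\le\ell+d_\alpha+1$ always, and (3) contracts the expected error by the factor $1-\sigma/4$.*

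The rounding is unbiased, so it can also be used inside the accelerated scheme of Fercoq and Richtárik (2015). Fix $p\in(0,1]$ and a horizon $T$. Set $z_0=x_0$ and $\theta_t=2/(t+2/p)$, and iterate as follows.

1. Set $y_t=(1-\theta_t)x_t+\theta_tz_t$.
2. Let $h_t$ be $\frac1{8\sqrt T}$-accurate for (5) with $x=z_t$, $g=\nabla f(y_t)$ and $\omega=2\theta_t$.
3. Draw $v_t$ by applying Lemma 1 to $h_t$ and $p$.
4. Set $z_{t+1}=z_t+v_t$ and $x_{t+1}=y_t+\frac{\theta_t}pv_t$.

**Theorem 3.** *Under Assumption 1, for any minimizer $x^*$,*
$$\mathbb EF(x_T)-F^*\le\frac5{T^2}\Big(\frac{F(x_0)-F^*}{p^2}+\frac{\|x_0-x^*\|_B^2}p\Big).$$
*If Assumption 2 also holds and $p\ge\bar\sigma$, then $T=\lceil6/\sqrt{p\bar\sigma}\rceil$ iterations halve the expected error.*

Our samplers read the whole gradient. For a quadratic $f$, the gradient can be maintained in $O(db)$ operations per step with blocks of size $b$. This is also the cost of computing $b$ partial derivatives of a dense quadratic.

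## 5 OPTIMAL BLOCK SIZE

For $1\le k<d$, put $\alpha_k=\frac1k\sum_{j>k}\lambda_j$.

**Corollary 2.** *Under Assumptions 1 and 2, take $\alpha=\alpha_k$.*

*(i) Theorem 2 gives the rate $\kappa\lambda_d/(\lambda_d+\alpha_k)$ with $\mathbb E|S_t|\le3k$.*

*(ii) Let $VV^\top$ be the part of $M$ with eigenvalues above $\alpha_k$, and let $p=k/d$. With restarts, the accelerated method reduces the expected error by a factor $\epsilon\le\frac12$ in*
$$O\Big(\frac dk\sqrt{\frac{\Gamma_k}\kappa}\,\log\frac1\epsilon\Big)$$
*iterations. Each block has at most $5k+1$ coordinates. Given $V$ and the gradient, an iteration costs $O(dk^2+k^4)$ operations, up to the logarithm in Lemma 2.*

Once the gradient may be used, one could hope that a greedy rule does much better. In the worst case it does not, whatever the spectrum.

**Proposition 2 (Optimality).** *Let $\lambda_1\ge\dots\ge\lambda_d>0$, let $k<d$ be a positive even integer, and let $\psi$ be the indicator of $\mathbb R_+^d$. There is a quadratic $f$ whose Hessian has these eigenvalues, such that every $v$ with at most $k/2$ nonzero entries satisfies*
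$$F(v)-F^*\ge\Big(1-\frac{\lambda_d}{\lambda_d+\alpha_k}\Big)\big(F(0)-F^*\big).$$

### 5.1 Kernel support vector machines

Up to scaling, the dual of the support vector machine with squared hinge loss and no offset is
$$\min_{x\ge0}\ \tfrac12x^\top\big(\tfrac1dYKY+\lambda I\big)x-\mathbf 1^\top x,$$
where $K$ is the kernel matrix and $Y$ is the diagonal matrix of labels $\pm1$. Here $\kappa=1$, and $M$ has the same spectrum as the kernel ridge regression matrix studied by Mutný et al.

Let $\nu_j$ be the eigenvalues of $K/d$. If $k\le d/2$ and $\sum_{j>k}\nu_j\le d\lambda$, then $\Gamma_k\le3$. Corollary 2 then gives $O(d\log\frac1\epsilon)$ coordinate updates in total. For kernels with constant diagonal, the earlier accelerated bounds give $O(d\sqrt{\Gamma_0}\log\frac1\epsilon)$.

### 5.2 Spectral decay

The gain is largest under weak regularization, $d\lambda\ll1$. Provided they do not exceed $d/2$, the following values of $k$ suffice.

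| Spectrum | Sufficient $k$ |
|---|---|
| Exponential: $\nu_j\le\gamma^j$ with fixed $\gamma<1$ | $O(\log\frac1{d\lambda})$ |
| Polynomial: $\nu_j\le j^{-s}$ with fixed $s>1$ | $O((d\lambda)^{-1/(s-1)})$ |
| Low rank | $\operatorname{rank}K$ |

## 6 CONCLUSION

The rate of determinantal sampling survives arbitrary separable constraints and penalties, provided that the sampling adapts to the gradient. Our guarantees concern iteration counts and block sizes. Selecting a block costs more than in the unconstrained case, and we have not tested the methods numerically. We leave open whether the selection cost can be reduced to $\tilde O(dk+\mathrm{poly}(k))$.

## A PROOFS

### A.1 The determinantal walk

**Proof of Theorem 1.** We use the identity $R(M+D)R=R$ and the variational formula
$$y^\top Ry=\max_{w\in\mathcal L_A}\big\{2y^\top w-w^\top(M+D)w\big\}.\tag{6}$$
By (6), we always have $0\preceq R\preceq M^{-1}$, the initial matrix satisfies $R\preceq(\alpha I+M)^{-1}$, and a removal can only decrease $R$.

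*The walk is well defined.* We have $\rho_i=s=\rho^\top(M+D)\rho$. If $s=0$, then $Z^\top e_i=0$, so resetting $D_{ii}$ leaves $R$ unchanged. If $s>0$, then $s>D_{ii}s^2$, so $0<\bar\xi<\infty$.

The vector $\rho$ lies in $\mathcal L_A$, and after step 1 all coordinates in $A$ are interior. Hence $\xi_-<0<\xi_+$, the value of $Cv$ is preserved, and coordinates outside $A$ never move. The new value of $v_i$ is $(1+\xi)v_i$, which vanishes at $\xi=-1$. The new $D_{ii}$ is nonnegative and vanishes at $\xi=\bar\xi$.

If $\xi\notin\{-1,\bar\xi\}$, some coordinate in $A$ reaches an endpoint and is removed in the next step 1. Thus $|A|+|\{j:D_{jj}>0\}|$, which starts at $2d$, drops between consecutive executions of step 2. This proves the opening assertions.

*The effect of step 3 on $R$.* We claim that the new matrix is
$$R(\xi)=R+\xi\rho\rho^\top/s.\tag{7}$$
For $\xi>-1$, the change in $D_{ii}$ is $\delta=-\xi/(s(1+\xi))$, and $1+\delta s=1/(1+\xi)$. The Sherman–Morrison formula gives $R-\frac\delta{1+\delta s}\rho\rho^\top$, which is (7). For $\xi=-1$, adding the constraint $w_i=0$ to (6) lowers the maximum by $(\rho^\top y)^2/s$, which again gives (7).

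*Part (i).* The vector $v$ is a martingale on a finite tree, so $\mathbb Ev=u$. Let $\mathcal E=v^\top(M+D)v$. After step 3 its value is
$$\mathcal E+\frac{2\xi v_i}s\rho^\top(M+D)v+\frac{\xi^2v_i^2}s-\frac{\xi(1+\xi)v_i^2}s .$$
For $\xi>-1$, the last term is $\delta(1+\xi)^2v_i^2$. For $\xi=-1$, that term is zero, as it should be because the new $v_i$ is zero. The terms in $\xi^2$ cancel, so step 3 preserves $\mathcal E$ in expectation. Steps 1 and 2 only decrease $D$. The initial value of $\mathcal E$ is $\|u\|^2_{\alpha I+M}$ and its final value is $\|v\|_M^2$, which proves (i).

*Part (ii).* Let $\gamma_1,\dots,\gamma_d\in[0,1]$ be the eigenvalues of $M^{1/2}RM^{1/2}$. The polynomial
$$G(z)=\det\big(I+(z-1)M^{1/2}RM^{1/2}\big)=\prod_j(1-\gamma_j+\gamma_jz)$$
is the generating function of a sum of independent Bernoulli variables. Let $\pi_n$ be the probability that this sum is at least $n$, that is, the sum of the coefficients of $G$ of degree at least $n$.

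The update (7) has rank one, so $G$ and $\pi_n$ are affine in $\xi$. Step 3 therefore preserves $\pi_n$ in expectation. A removal in step 1 cannot increase any of the ordered eigenvalues, so it cannot increase $\pi_n$. Initially $\pi_n\le\mathbb P(N_\alpha\ge n)$.

At the end $D=0$, and $M^{1/2}RM^{1/2}$ is an orthogonal projection of rank $\dim\mathcal L_A=|A|-\operatorname{rank}C_{:A}$. Then $\pi_n$ is the indicator that this rank is at least $n$. Taking expectations proves (ii).

*Part (iii).* When $C=0$, we have $((M+D)\rho)_A=(e_i)_A$. We claim that $((M+D)v)_A=g_A$ throughout the walk. This holds initially, and removals only drop equations.

In step 3, the rows in $A\setminus\{i\}$ do not change. If $i$ stays in $A$, its row changes by $\xi v_i/s+\delta(1+\xi)v_i=0$. So at the end $(Mv)_A=g_A$. If $\mathcal X$ is a cone, every finite endpoint is zero. Then $v$ is supported on $A$, and $v=(M_A)^+g$.

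*Part (iv).* Here each index is visited once, with $D_{ii}=\alpha$ and $s>0$. It is removed with probability $\alpha s$ and kept with probability $1-\alpha s$. Removing it multiplies $\det(M+D)_{AA}$ by $s$, by Cramer's rule. Keeping it multiplies this determinant by $1-\alpha s$. The probabilities therefore telescope:
$$\mathbb P(A=S)=\frac{\alpha^{d-|S|}\det M_{SS}}{\det(\alpha I+M)}.\qquad\blacksquare$$

### A.2 Efficient sampling

**Proof of Lemma 1.** Set $v_i=0$ where $h_i=0$, and ignore those coordinates. Put
$$q_i=\max\{p,E_{ii}/\alpha\}\in[p,1],\qquad c_i=ph_i/q_i,\qquad\Lambda=\alpha\operatorname{diag}(q).$$
Write $v_i=c_i\zeta_i$ and start from $\zeta=q$, so that $v=ph$. We will keep each $\zeta_i$ in $[0,1]$, which keeps $v_i$ between $0$ and $h_i$.

While at least $2r+2$ of the $\zeta_i$ lie in $(0,1)$, take a set $W$ of exactly $2r+2$ such indices. The vectors $w$ supported on $W$ with $V^\top w=0$ and $\sum_iw_i/c_i=0$ form a space of dimension at least $r+1$. Choose $\Lambda$-orthonormal vectors $w^{(1)},\dots,w^{(r+1)}$ in it.

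Let $[-a_j,b_j]$ be the interval of those $\xi$ for which $v+\xi w^{(j)}$ keeps all $\zeta_i$ in $[0,1]$. Here $0<a_j,b_j<\infty$. Pick $j$ with probability proportional to $1/(a_jb_j)$, draw $\xi\in\{-a_j,b_j\}$ with mean zero, and add $\Delta=\xi w^{(j)}$ to $v$.

Given $j$, we have $\mathbb E\xi^2=a_jb_j$. Hence the conditional covariance of $\Delta$ is a multiple of $\sum_jw^{(j)}w^{(j)\top}$. By orthonormality,
$$\sum_j\|w^{(j)}\|_E^2\le\sum_{i\in W}\frac{E_{ii}}{\Lambda_{ii}}\le2r+2=2\sum_j\|w^{(j)}\|_\Lambda^2 .$$
Since $V^\top\Delta=0$, it follows that $\mathbb E\|\Delta\|_M^2\le2\mathbb E\|\Delta\|_\Lambda^2$. Martingale increments are orthogonal and $\operatorname{Var}\zeta_i\le q_i$, so the final vector satisfies
$$\mathbb E\|v-ph\|_M^2\le2\alpha\sum_iq_ic_i^2\operatorname{Var}\zeta_i\le2\alpha p^2\|h\|^2 .$$

Each move sends a new $\zeta_i$ to $0$ or $1$, so there are at most $d$ moves. At the end at most $2r+1$ of the $\zeta_i$ are fractional. Their total sum is preserved, so at most $\sum_iq_i\le pd+\operatorname{tr}(E)/\alpha$ of them equal one. This bounds the support.

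For the cost, keep each index in $W$ until it is settled. Maintain a full QR factorization of the matrix with rows $\Lambda_{ii}^{-1/2}(V_{i:},1/c_i)$, $i\in W$. The last $r+1$ columns of the orthogonal factor, multiplied by $\Lambda^{-1/2}$, serve as the $w^{(j)}$. Each row exchange and each move takes $O(r^2)$ operations. ∎

**Proof of Lemma 2.** For $y\in\mathbb R^r$, define
$$\varphi(y)=\tfrac12\|y\|^2-\frac1\omega\min_h\Big\{\langle g+\omega Vy,h\rangle+\frac{3\alpha\omega}2\|h\|^2+\psi(x+h)\Big\},$$
and let $h(y)$ be the inner minimizer. The inner problem is separable, so $\varphi(y)$ and $\nabla\varphi(y)=y-V^\top h(y)$ cost $O(dr)$ operations. The map $y\mapsto V^\top h(y)$ is $(\chi-1)$-Lipschitz, and $\varphi$ is $1$-strongly convex and $\chi$-smooth.

The optimality condition for $h(y)$ shows that $e=-\omega V\nabla\varphi(y)$ lies in $\partial P(h(y))$. Since $VV^\top\preceq B$, we have $\|e\|_{B^{-1}}\le\omega\|\nabla\varphi(y)\|$.

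Let $y^*=V^\top h(y^*)$ be the minimizer of $\varphi$, and suppose that $\|y-y^*\|\le\frac\eta{2\chi}\|y^*\|$. Then
$$\|\nabla\varphi(y)\|\le\tfrac\eta2\|y^*\|,\qquad\|h(y)\|_B\ge\|V^\top h(y)\|\ge\tfrac12\|y^*\|,$$
so $h(y)$ is $\eta$-accurate.

To find such a $y$, put $\beta=\|\nabla\varphi(0)\|$, so that $\beta/\chi\le\|y^*\|\le\beta$. If $\beta=0$, take $y=0$. Otherwise, note that the oscillation of $\varphi$ on $[-\beta,\beta]^r$ is at most $2\chi r\beta^2$. By strong convexity, it suffices to minimize $\varphi$ on this cube to within $\varepsilon=\eta^2/(16r\chi^5)$ times the oscillation. The cutting plane method of Vaidya (1996) does this for any convex function with $O(r\log(r/\varepsilon))$ value and gradient evaluations and $O(r^3)$ further operations per evaluation (see Bubeck, 2015, Section 2.3). ∎

### A.3 Convergence analysis

We first record a descent argument. Suppose that a random vector $v$ satisfies
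$$\mathbb Ev=ph,\qquad\mathbb E\|v\|_M^2\le p^2\|h\|_B^2,\qquad\mathbb E\psi(x+v)\le(1-p)\psi(x)+p\psi(x+h).\tag{8}$$
The third condition follows from the first if, for each $i$, either $\psi_i$ is affine or $v_i$ always lies between $0$ and $h_i$. Indeed, in the second case $\psi_i$ lies below its chord on that segment.

Let $x^+$ be the result of (3) at $x$ on a block containing $\operatorname{supp}v$, and let $P$ be as in (5) with $g=\nabla f(x)$ and $\omega=p$. Since $F(x^+)\le Q(x,v)$, we get
$$\mathbb EF(x^+)\le F(x)-p\big(P(0)-P(h)\big).\tag{9}$$
If moreover $pB\preceq\kappa M$, Assumption 2 gives $P(x^*-x)\le F^*-f(x)$. Hence
$$P(0)-\min P\ge F(x)-F^*.\tag{10}$$

**Proof of Theorem 2.** Theorem 1(i) gives (8) with $p=\sigma$ and $B=\alpha I+M$. We also have $\sigma B\preceq\kappa M$, so (9) and (10) prove the rate.

For the block size, $S\setminus A$ consists of the $i\in J'$ with $v_i=h_i$. Let $n$ be their number. The ratios $v_i/h_i$, $i\in J'$, lie in $[0,1]$ and sum to $Cu=\sigma|J'|$. If $A\cap J'=\emptyset$, then $\operatorname{rank}C_{:A}=0$ and $n=\sigma|J'|$. Otherwise the rank is one and some ratio lies in $(0,1)$, so $n<\sigma|J'|$. In both cases
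$$|S|=|A|+n\le|A|-\operatorname{rank}C_{:A}+\lceil\sigma|J|\rceil,$$
and Theorem 1(ii) applies. If $\psi=0$, then $J=\emptyset$ and Theorem 1(iv) applies. ∎

From now on $B=VV^\top+3\alpha I$, so that $M+2\alpha I\preceq B\preceq M+3\alpha I$ and $\bar\sigma B\preceq\kappa M$. The vector of Lemma 1 therefore satisfies (8). Since $v_i^2\le v_ih_i$, it also satisfies
$$\mathbb E\|v\|_B^2=p^2\|V^\top h\|^2+3\alpha\,\mathbb E\|v\|^2\le p\|h\|_B^2.\tag{11}$$

**Proof of Corollary 1.** The function $P$ is $\omega$-strongly convex in $\|\cdot\|_B$. For a $\frac14$-accurate $h$, this gives
$$P(h)-\min P\le\tfrac\omega{32}\|h\|_B^2,\qquad P(0)-P(h)\ge\tfrac\omega4\|h\|_B^2 .$$
Thus $P(0)-P(h)\ge\frac89(P(0)-\min P)$. By (9) and (10), the rate is at least $\frac89\bar\sigma\ge\frac8{27}\sigma\ge\frac\sigma4$. The size bound follows from $\bar\sigma d\le d_\alpha$. ∎

**Proof of Theorem 3.** Norms and inner products below are those of $B$, except for pairings with $g$ and $e$, which are Euclidean. Put $\theta_{-1}=p$ and $\eta=1/(8\sqrt T)$.

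Following Fercoq and Richtárik (2015), we first write $x_t$ as a convex combination of $z_0,\dots,z_t$ with deterministic weights, the weight of $z_t$ being $\theta_{t-1}/p$. This holds by induction, because
$$x_{t+1}=(1-\theta_t)x_t+\theta_tz_t+\frac{\theta_t}p(z_{t+1}-z_t),$$
and the new weight of $z_t$ is
$$(1-\theta_t)\frac{\theta_{t-1}}p+\theta_t-\frac{\theta_t}p\ge\theta_t\Big(1-\frac{\theta_t}p\Big)\ge0 .$$
Let $\hat\psi_t$ be the same combination of the values $\psi(z_j)$, and put $\Delta_t=f(x_t)+\hat\psi_t-F^*$. Then $\Delta_t\ge F(x_t)-F^*\ge0$.

Condition on the first $t$ iterations, and write $\theta=\theta_t$, $h=h_t$, $g=\nabla f(y_t)$ and $a=z_t-x^*$. Assumption 1 and (8) give
$$\mathbb Ef(x_{t+1})\le f(y_t)+\theta\langle g,h\rangle+\tfrac{\theta^2}2\|h\|^2,\qquad\mathbb E\hat\psi_{t+1}\le(1-\theta)\hat\psi_t+\theta\psi(z_t+h).$$
Convexity of $f$ gives $f(y_t)\le(1-\theta)f(x_t)+\theta f(x^*)+\theta\langle g,a\rangle$. Therefore
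$$\mathbb E\Delta_{t+1}\le(1-\theta)\Delta_t+\theta\big[\langle g,a+h\rangle+\psi(z_t+h)-\psi(x^*)\big]+\tfrac{\theta^2}2\|h\|^2 .$$

By accuracy, $e-g-2\theta Bh\in\partial\psi(z_t+h)$ for some $e$ with $\|e\|_{B^{-1}}\le2\eta\theta\|h\|$. The bracket is thus at most $\langle e,a+h\rangle-2\theta\langle h,a+h\rangle$. Since $\eta\le\frac18$,
$$\langle e,a+h\rangle\le2\eta\theta\|h\|(\|a\|+\|h\|)\le\theta\big(\tfrac12\|h\|^2+4\eta^2\|a\|^2\big).$$
Combining these bounds,
$$\frac{\mathbb E\Delta_{t+1}}{\theta^2}\le\frac{1-\theta}{\theta^2}\Delta_t-2\langle h,a\rangle-\|h\|^2+4\eta^2\|a\|^2 .$$
On the other hand, (11) gives
$$\tfrac1p\mathbb E\|z_{t+1}-x^*\|^2\le\tfrac1p\|a\|^2+2\langle h,a\rangle+\|h\|^2 .$$

Add the last two inequalities and use $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. The potential $\Phi_t=\Delta_t/\theta_{t-1}^2+\|z_t-x^*\|^2/p$ then satisfies $\mathbb E\Phi_{t+1}\le(1+4\eta^2)\Phi_t$. Since $(1+4\eta^2)^T\le e^{1/16}$ and $\theta_{T-1}\le2/T$, the first claim follows.

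Under Assumption 2,
$$F(x_0)-F^*\ge\tfrac\kappa2\|x_0-x^*\|_M^2\ge\tfrac{\bar\sigma}2\|x_0-x^*\|_B^2 .$$
For $p\ge\bar\sigma$, the error is therefore multiplied by at most $15/(T^2p\bar\sigma)$, which is below $\frac12$ for the stated $T$. ∎

**Proof of Corollary 2.** We have $d_{\alpha_k}\le k+\sum_{j>k}\lambda_j/\alpha_k=2k$. Also $\lambda_d+\alpha_k\ge d\lambda_d/k$, so $\bar\sigma\le\sigma\le k/d$. This gives (i).

For (ii), the $j$-th eigenvalue contributes at most $2\min\{1,\lambda_j/\alpha_k\}$ to $\ell$. Hence $\ell\le4k$ and $r\le2k$, and the blocks have size at most $5k+1$. Since $\Gamma_k\ge1$,
$$\frac1{p\bar\sigma}=\frac d{k\kappa}\Big(1+\frac{3(d-k)\Gamma_k}k\Big)\le\frac{3d^2\Gamma_k}{k^2\kappa}.$$
Apply Theorem 3 a total of $\lceil\log_2(1/\epsilon)\rceil$ times. The cost follows from Lemmas 1 and 2. ∎

## B OTHER SAMPLINGS

### B.1 Fixed samplings

**Proof of Proposition 1.** Split $[d]$ into groups $G_1,\dots,G_k$ of equal size, and let $s_j(x)=\sum_{i\in G_j}x_i$. Define $M$ by
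$$x^\top Mx=\|x\|^2+L\sum_{j<l}\big(s_j(x)-s_l(x)\big)^2,$$
where $L$ is so large that $\delta:=\sqrt{k/L}+k/(2L)\le1/(8T)$. The matrix $M-I$ is positive semidefinite of rank $k-1$, as required.

Let $U$ contain one index from each group, and put
$$f_U(x)=\tfrac12x^\top Mx-\sum_{i\in U}x_i+L\sum_{i\notin U}x_i .$$
The minimizer over $\mathbb R^d_+$ is the indicator vector of $U$. Thus $F^*=-k/2$, while $F(0)=0$.

The update (3) never increases $F$, so every iterate $x$ satisfies
$$\frac L2\sum_{j<l}\big(s_j(x)-s_l(x)\big)^2+L\sum_{i\notin U}x_i\le\sum_{i\in U}\big(x_i-\tfrac12x_i^2\big)\le\frac k2 .$$
Hence any two coordinates in $U$ differ by at most $\delta$.

If $U\not\subseteq S_t$, one of these coordinates stays fixed in step $t$, so their maximum grows by at most $\delta$. If no block contains $U$, it follows that $F(x_T)\ge-kT\delta\ge-k/8$. At least three quarters of the initial error then remains.

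Finally, draw $U$ uniformly and independently of the blocks. For any set $S$, the AM–GM inequality gives
$$\mathbb P(U\subseteq S)=\prod_j\frac{|S\cap G_j|}{d/k}\le\Big(\frac{|S|}d\Big)^k .$$
A union bound proves the claim on average over $U$, and hence for some $U$. ∎

### B.2 Arbitrary selection rules

**Proof of Proposition 2.** Build nested partitions of $[d]$ into $j=1,\dots,d$ cells by repeatedly splitting a largest cell as evenly as possible.

We claim that every cell of the $j$-th partition has size at most $2d/j$. This is clear for $j=1$. For $j\ge2$, let $s$ be the largest size. Only cells of size at least $s$ have been split so far. A cell smaller than $s/2$ must therefore have size $(s-1)/2$ and an unsplit sibling of size $(s+1)/2$. The average cell size is thus at least $s/2$, which proves the claim.

Let $\Pi_j$ be the orthogonal projection onto the vectors that are constant on the cells of the $j$-th partition. Put
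$$M=\lambda_d\Pi_1+\sum_{j=1}^{d-1}\lambda_j(\Pi_{j+1}-\Pi_j),\qquad f(x)=\tfrac12\|x-\mathbf 1\|_M^2 .$$
Then $M$ has the prescribed spectrum, $F^*=0$, and $F(0)=\lambda_dd/2$.

We may assume $v\ge0$, since otherwise $F(v)=\infty$. Put $\mu=\mathbf 1^\top v$ and $m_j=\|\Pi_jv\|^2$, so that $m_1=\mu^2/d$. At most $k/2$ cells meet the support of $v$, so the Cauchy–Schwarz inequality gives
$$m_j=\sum_{\text{cells }c}\frac{(\sum_{i\in c}v_i)^2}{|c|}\ge\frac j{2d}\cdot\frac{2\mu^2}k=\frac jk\,m_1 .$$
We also have $m_j\ge m_1$.

Because the $\lambda_j$ are nonincreasing, the sum $\sum_{j<d}\lambda_j(m_{j+1}-m_j)$ is nondecreasing in each of $m_2,\dots,m_d$. Replacing $m_j$ by its lower bound $m_1\max\{1,j/k\}$ yields
$$\|v\|_M^2\ge\Big(\lambda_d+\frac1k\sum_{j=k}^{d-1}\lambda_j\Big)m_1\ge(\lambda_d+\alpha_k)\frac{\mu^2}d .$$
Maximizing over $\mu$, we conclude that
$$F(0)-F(v)=\lambda_d\mu-\tfrac12\|v\|_M^2\le\frac{\lambda_d^2\,d}{2(\lambda_d+\alpha_k)}=\frac{\lambda_d}{\lambda_d+\alpha_k}\big(F(0)-F^*\big).\qquad\blacksquare$$
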